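# CHANGING OBJECTIVES CAN MAKE PERFORMATIVE PREDICTION EASIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In contextual performative prediction, the distribution map is fixed while the loss changes from round to round. Existing guarantees treat these changes as a burden. We ask whether they can instead lower the minimax regret. We consider $\beta$-smooth, possibly non-convex risks on $[0,1]^D$, with $D$ loss weights redrawn in every round from an unknown bounded density. We determine the minimax regret up to logarithmic factors for every $\beta\ge1$ and $D\ge1$. It is polynomially smaller than the fixed-objective regret exactly when $\beta>2$, and it falls below $\sqrt T$ exactly when $\beta>D+2$. As $\beta$ grows, its exponent tends to $2/5$. A single algorithm attains both the fixed-objective rate and the faster one. All lower bounds hold already for dynamic pricing with varying costs.

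## 1 INTRODUCTION

A deployed model often alters the data on which it is judged, as a posted price alters sales. Performative prediction (Perdomo et al., 2020) describes this through a map from models $\theta$ to distributions $\mathcal D(\theta)$. Since the map can only be observed by deploying models, optimizing against it is a bandit problem (Jagadeesan et al., 2022). Anonymous (2026) lets the loss depend on a context $c$, so that the quantity to minimize becomes

$$\mathcal{PR}_c(\theta)=\mathbb E_{Z\sim\mathcal D(\theta)}[\ell_c(Z,\theta)].$$

Each sample can be re-evaluated under every loss, a form of feedback called cross-learning (Balseiro et al., 2019). Anonymous (2026) bounds the regret through a cross-context zooming dimension, which can only grow when objectives are added. For pricing with Lipschitz demand, that work shows that varying costs leave the rate $T^{2/3}$ unchanged.

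**The problem.** Can a changing objective make the problem strictly easier than a fixed one? A learner who follows a moving optimum tries different models without paying for exploration. On the other hand, this learner must locate a continuum of optima. Without convexity, these optima may also jump over large regions, about which they reveal little.

**Our contributions.** We answer the question for losses with tunable weights. These include production costs, weights on subpopulations, and the center of a ridge penalty.

**Problem PPRO** (Performative prediction with random objectives). *Let $\Theta=[0,1]^D$ and $\ell_c=\ell^0+\sum_{i=1}^Dc_i\ell^i$, for known losses $\ell^i$. In round $t\le T$, weights $c_t\in[0,1]^D$ are drawn independently of the past from an unknown law $P$ and revealed. The learner then deploys $\theta_t\in\Theta$ and sees $Z_t\sim\mathcal D(\theta_t)$. The regret is*

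$$\mathcal R_T=\sum_{t\le T}\Delta(\theta_t,c_t),\qquad \Delta(\theta,c)=\mathcal{PR}_c(\theta)-\min_{\theta'}\mathcal{PR}_c(\theta').$$

A fixed objective corresponds to a point mass $P$. Three exponents govern the answer:

$$\gamma_0=\frac{\beta+D}{2\beta+D},\qquad \gamma_1=\frac{\beta+D}{3\beta+D-2},\qquad \gamma_2=\frac{2\beta+D-2}{5\beta+D-6}.$$

- When $P$ has a bounded density, we show that the **minimax exponent** is $\gamma_0$ for $\beta\le2$, $\gamma_1$ for $2\le\beta\le D+2$, and $\gamma_2$ for $\beta\ge D+2$. For a fixed objective it is always $\gamma_0$.
- We give an algorithm, **CL-PAIRS**, that attains these rates without knowing $P$ (Sections 3.1 and 3.2). The matching lower bounds are in Sections 3.3 and 3.4.
- We show that **every weight must vary**: freezing one of them restores the exponent $\gamma_0$ (Section 3.4).

## 2 BACKGROUND AND HYPOTHESES

Let $F_i(\theta)=\mathbb E_{Z\sim\mathcal D(\theta)}[\ell^i(Z,\theta)]$ and $G=(F_1,\dots,F_D)$, so that $\mathcal{PR}_c=F_0+\langle c,G\rangle$. We write $\|\cdot\|$ for the supremum norm.

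Fix $\beta\ge1$ and let $b=\lceil\beta\rceil-1$. The Hölder ball $\mathcal H$ consists of the functions on $\Theta$ whose partial derivatives of orders $0,\dots,b$ are bounded by $1$, those of order $b$ being $(\beta-b)$-Hölder with constant $1$.

**Assumption 1** (Smoothness). *For $0\le i\le D$, $|\ell^i|\le L$ and $F_i/L\in\mathcal H$.*

The case $\beta=1$ corresponds to the Lipschitz risks of Anonymous (2026). Changing the weights is useless if it cannot move the optimum, for instance if $G$ is constant. The next assumption excludes this.

**Assumption 2** (Non-degeneracy). *For all $\theta,\theta'$, $\|G(\theta)-G(\theta')\|\ge\|\theta-\theta'\|/L$. For $P$-almost every $c$, $\mathcal{PR}_c$ has a minimizer in the interior of $\Theta$.*

**Assumption 3** (Varying objectives). *$P$ has a density bounded by $M$.*

The risks may have many local minima and flat regions, and the density may vanish anywhere.

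**Smooth bandits and pricing.** The exponent $\gamma_0$ is optimal for Hölder bandits (Liu et al., 2021) and, with $D=1$, for multimodal pricing (Wang et al., 2021). In a related model where covariates shift valuations, Fan et al. (2026) obtain the sharp exponent $(2\beta-1)/(4\beta-3)$ under strong unimodality. Gong et al. (2026) treat multimodal revenues. Both works allow arbitrary covariates, including constant ones, so their worst-case rates cannot fall below $\sqrt T$.

**Exploration through diverse contexts.** Random contexts are known to replace exploration in linear demand models with a known incumbent demand (Qiang and Bayati, 2016). Regret below $\sqrt T$ is also known for finitely many arms under margin and diversity or regularity conditions (Bastani et al., 2021; Hu et al., 2022). Here the action space is continuous, the model is nonparametric, and no margin or curvature is assumed. To our knowledge, the exponents $\gamma_1$ and $\gamma_2$ are new.

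**Notations.** Constants $C$ depend only on $(\beta,D,L)$ and may change between occurrences. The symbol $\asymp$ hides such constants, and $\lesssim$ also hides powers of $\log T$. We assume throughout that $T\ge C$. We fix a measurable choice $\theta^\star(c)$ of minimizer, taken in the interior under Assumption 2.

## 3 CROSS-LEARNING WITH RANDOM OBJECTIVES

### 3.1 CL-PAIRS ALGORITHM

The algorithm works on the grid $\mathcal G=\{0,1/T,\dots,1\}^D$ and keeps a candidate set $A_k(c)\subseteq\mathcal G$ for every objective. Epoch $k$ has $n=2^k$ rounds, numbered from $1$. In each round, the algorithm selects two candidates $x_t,x_t'$ and deploys one of them. Uncertainty about a difference of risks is measured by

$$K_t=\Big\{e\in\mathcal H:\sum_{i\le t}\big(e(x_i)^2+e(x_i')^2\big)\le1\Big\},\qquad \omega_t(x,x')=\max_{e\in K_t}\,\big(e(x)-e(x')\big).$$

This is the modulus of continuity of Donoho (1994), whose duality argument supplies a matching linear estimator.

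**Lemma 1.** *For all $x,x'$, there is $a=(a_i,a_i')_{i\le n}$, depending only on $x,x'$ and the selected pairs, such that*

$$\|a\|_2+\sup_{e\in\mathcal H}\Big|e(x)-e(x')-\sum_{i\le n}\big(a_ie(x_i)+a_i'e(x_i')\big)\Big|\le\omega_n(x,x').$$

Let $\tilde a_i$ be $a_i$ or $a_i'$, according to which member of pair $i$ was deployed. For every $c$, we estimate $\mathcal{PR}_c(x)-\mathcal{PR}_c(x')$ by

$$\widehat\Delta_c(x,x')=2\sum_{i\le n}\tilde a_i\,\ell_c(Z_i,\theta_i).$$

Set $\Lambda=(D+1)L\sqrt{8\log(2(D+1)|\mathcal G|^2T^2)}$ and $\epsilon_0=D(D+1)L/T$.

**Algorithm 1** CL-PAIRS

**Input:** $T,\beta,L$. **Init:** $A_1(c)=\mathcal G$ for all $c$.

For $k=1,2,\dots$, until $T$ rounds have been played:

1. For $t=1,\dots,n=2^k$:
   - Observe $c_t$.
   - Choose $x_t,x_t'\in A_k(c_t)$ maximizing $\omega_{t-1}(x_t,x_t')$, breaking ties by a fixed rule.
   - Deploy one of the two by a fair coin, and observe $Z_t$.
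2. Let $A_{k+1}(c)$ consist of the $x\in A_k(c)$ such that $\widehat\Delta_c(x,x')\le\Lambda\omega_n(x,x')+\epsilon_0$ for all $x'\in A_k(c)$. If there is none, keep $A_k(c)$.

As in Li and Scarlett (2022), sampling within an epoch ignores that epoch's outcomes, so fixed-design concentration applies.

### 3.2 UPPER BOUND ON THE REGRET OF CL-PAIRS

For $\beta\ge2$, let $\gamma=\max(\gamma_1,\gamma_2)$. It equals $\gamma_1$ for $\beta\le D+2$ and $\gamma_2$ for $\beta\ge D+2$. Both exponents equal $1/2$ at the transition.

**Theorem 1** (Upper bound). *Under Assumption 1, CL-PAIRS satisfies $\mathbb E[\mathcal R_T]\lesssim T^{\gamma_0}$ for every $P$. If also $\beta\ge2$ and Assumptions 2 and 3 hold, then*

$$\mathbb E[\mathcal R_T]\lesssim(MT)^{\gamma}.$$

We have $\gamma<\gamma_0$ for all $\beta>2$. Even vanishing fluctuations give a polynomial gain: the weights may be uniform on a cube of side $T^{-\alpha}$, for any $\alpha<(\gamma_0/\gamma-1)/D$.

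*Sketch of proof (full proof in Appendix A).* We bound in three ways the probability of an objective for which an epoch makes no progress. First, few objectives have two distant, nearly optimal models. Second, the selected pairs can only remain uncertain for a limited number of rounds. Third, lack of progress requires a function in $K_n$ with a large slope near the optimum. This function must be small at most models selected for the *other* objectives. A smooth function can be both small and steep only on a thin set, and few objectives have their optimum there. □

### 3.3 LOWER BOUND FOR RANDOM OBJECTIVES

In a *pricing instance*, $\theta$ lists the prices of $D$ products and $c$ their costs. The sales $Z\in\{0,1\}^D$ have independent coordinates, and $\ell_c(Z,\theta)=\langle c-\theta,Z\rangle$.

**Theorem 2** (Lower bound). *Let $\beta\ge2$ and $L\ge L_0(\beta,D)$. For each $i\in\{1,2\}$ and each large $T$, there is a law $P$ with density at most $2$ such that every learner, even one who knows $P$, has*

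$$\mathbb E[\mathcal R_T]\ge T^{\gamma_i}/C$$

*on some pricing instance satisfying Assumptions 1 and 2. For $i=1$, $P$ is uniform.*

*Sketch of proof (full proof in Appendix B).* We hide the sign of a small slope in each cell of side $h$. For $\gamma_1$, profit is nearly flat in one price, so only a fraction $h^{\beta-2}$ of the costs have their optimum in the perturbed region. For $\gamma_2$, profit is strongly concave, but the relevant optima lie in thin slabs, too narrow to reveal the slope across them. In both cases, further information costs regret. □

### 3.4 WHEN CHANGING OBJECTIVES DO NOT HELP

The following result, proved in Appendix C, completes the characterization. Its case $k=D$ confirms that the known fixed-objective lower bound holds within our class.

**Theorem 3.** *Let $\beta\ge1$ and $L\ge L_0(\beta,D)$. Let $c_1=\dots=c_k=1/4$, and let the other $D-k$ weights be independent and uniform. If $k\ge1$ or $\beta<2$, then every learner has $\mathbb E[\mathcal R_T]\ge T^{\gamma_0}/C$ on some pricing instance satisfying Assumptions 1 and 2.*

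## 4 APPLICATION TO DYNAMIC PRICING WITH VARYING COSTS

Consider Example 1 of Anonymous (2026), with one product and valuations in $[0,1]$. Let $q(p)$ be the probability of a sale at price $p$, so that $F_0(p)=-pq(p)$ and $G=q$.

Suppose that $q$ is $\beta$-Hölder and that the valuation density is bounded below. For $0<c<1$, profit is positive at prices in $(c,1)$ and nonpositive at both endpoints. Assumptions 1 and 2 therefore hold. For $D=1$, all our lower-bound instances are of this form.

**Corollary 1.** *For $L$ large enough and fixed $M\ge2$, the minimax regret exponents of this problem are as follows.*

| Smoothness | Fixed cost | I.i.d. costs with density at most $M$ |
|---|---|---|
| $1\le\beta\le2$ | $\frac{\beta+1}{2\beta+1}$ | $\frac{\beta+1}{2\beta+1}$ |
| $2\le\beta\le3$ | $\frac{\beta+1}{2\beta+1}$ | $\frac{\beta+1}{3\beta-1}$ |
| $\beta\ge3$ | $\frac{\beta+1}{2\beta+1}$ | $\frac{2\beta-1}{5\beta-5}$ |

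At $\beta=4$, random costs lower the regret from $T^{5/9}$ to $T^{7/15}$. With a fixed cost, even an unknown *linear* demand forces regret of order $\sqrt T$ (Broder and Rusmevichientong, 2012).

## 5 CONCLUSION

With more than two derivatives, random changes of objective lower the worst-case cost of performative prediction. The gain requires no convexity, but it requires variation in every weight.

Our algorithm needs to know $\beta$ and $L$, and we have not addressed its running time. The rates are minimax over bounded densities. For the uniform law specifically and $\beta>D+2$, our bounds only place the exponent between $\gamma_1$ and $\gamma_2$.

## A PROOF OF THE UPPER BOUND (THEOREM 1)

All lemmas are proved in Appendix D.

**Lemma 2.** *In each completed epoch, with probability at least $1-T^{-2}$, for all $c$ and all $x,x'\in\mathcal G$,*

$$|\widehat\Delta_c(x,x')-\mathcal{PR}_c(x)+\mathcal{PR}_c(x')|\le\Lambda\omega_n(x,x').$$

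Let $\mathcal E_k$ be the event that this holds in all epochs before $k$. On $\mathcal E_k$, the set $A_k(c)$ contains a grid point nearest to $\theta^\star(c)$, because that point has gap at most $\epsilon_0$. Define

$$\rho_k(c)=\max_{x\in A_k(c)}\Delta(x,c),\qquad W_k(c)=\max_{x,x'\in A_k(c)}\omega_n(x,x').$$

We always have $\rho_{k+1}\le\rho_k$. On $\mathcal E_{k+1}$, comparison with the nearest grid point gives $\rho_{k+1}\le2\Lambda W_k+2\epsilon_0$. Call $c$ *unresolved* if $W_k(c)\ge\rho_k(c)/(8\Lambda)$. Then, on $\mathcal E_{k+1}$,

$$\rho_{k+1}(c)\le\tfrac14\rho_k(c)+2\epsilon_0+\rho_k(c)\mathbb 1\{c\text{ unresolved}\}.$$

Let $R$ be the target rate, $T^{\gamma_0}$ or $(MT)^\gamma$, and let $c\sim P$ be a fresh draw. We will prove that, conditionally on any history of earlier epochs in $\mathcal E_k$,

$$n\,\mathbb E[\rho_k(c)\mathbb 1\{c\text{ unresolved}\}]\lesssim R.\tag{1}$$

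Given (1), the numbers $u_k=2^k\,\mathbb E[\mathbb 1_{\mathcal E_k}\rho_k(c)]$ satisfy $u_1\le C$ and $u_{k+1}-u_k/2\lesssim R$. Hence $u_k\lesssim R$. There are $O(\log T)$ epochs and the failure events cost at most $C$, so the theorem follows.

**Splitting by scale.** We now drop the index $k$. Objectives with $\rho(c)<1/T$ contribute at most $1$ to (1). Every other unresolved objective has at least two candidates. It therefore belongs to one of $O(\log^2T)$ sets

$$S=\{c:\ r\le\rho(c)<2r,\quad s\le\operatorname{diam}A(c)<2s\},$$

where $r,s\ge1/(2T)$ are powers of two. Fix such a set, and put

$$r'=r/(8\Lambda),\qquad N=n\,\mathbb P(c\in S,\ W(c)\ge r').$$

It suffices to prove $rN\lesssim R$.

For $c\in S$, all candidates are within $3s$ of $\theta^\star(c)$, and some candidate is at distance at least $s/2$ from it. Under the hypotheses of the second claim, $\theta^\star(c)$ is stationary and the gradient is Lipschitz, so we may assume $r\le Cs^2$. In that case, let $h\le1$ be the largest power of two with

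$$h^{\beta-1}\le\frac{r}{s\log^2T}.\tag{2}$$

The first bound of Lemma 4 needs only Assumption 1. The other bounds below use all hypotheses of the second claim.

**Lemma 3** (Few flat objectives). *For each cube $Q$ of side $s$, $P(c\in S,\ \theta^\star(c)\in Q)\le CMrs^{D-2}$. In particular, $N\le CMTr/s^2$.*

**Lemma 4** (Paid exploration). *We have $N\lesssim r^{-2-D/\beta}$. If $s\le h$, we also have $N\lesssim r^{-2}h^{-D}$.*

**Lemma 5** (Free exploration). *If $s\le h$ and $r\le\tau\le1$, then*

$$N\lesssim\frac{MT\tau}{sh}+\frac{h^{-D}}{\tau^2}+\tau^{-D/\beta}.$$

For the first claim, Lemma 4 and $N\le T$ give $rN\lesssim\min(rT,r^{-1-D/\beta})\le T^{\gamma_0}$. For the second claim, let $R=(MT)^\gamma$.

**Case $h<s$.** By (2), $r\lesssim s^\beta$. Lemmas 3 and 4 give

$$rN\lesssim\min\big(MTr^{2-2/\beta},\ r^{-1-D/\beta}\big)\le(MT)^{\gamma_1}\le R.$$

**Case $h\ge s$.** Since $r/s\lesssim h^{\beta-1}$, the same lemmas give $rN\lesssim\min(MTh^{2\beta-2},h^{-D}/r)$. We are done unless

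$$h\ge h_0:=\Big(\frac{R}{MT}\Big)^{1/(2\beta-2)}\qquad\text{and}\qquad r\le\frac{h^{-D}}{R}.\tag{3}$$

Assume (3). The inequality $\gamma\ge\gamma_1$ gives $h_0^{-\beta-D}\le R$. We claim that

$$MT\,h^{\beta-2-D}\le CR^2.\tag{4}$$

If $\beta\le D+2$, the left side is at most its value at $h_0$, which is $Rh_0^{-\beta-D}\le R^2$.

If $\beta>D+2$, we use $h^{2\beta-2}\le r^2/s^2\le Cr\le Ch^{-D}/R$, so that $h\le CR^{-1/(2\beta+D-2)}$. The inequality $\gamma\ge\gamma_2$ gives $MT\le R^{(5\beta+D-6)/(2\beta+D-2)}$. Together these prove (4).

Now choose

$$\tau=\max\big(h^{-D}/R,\ h_0^{2\beta-2}h^{2-\beta}\big).$$

By (3), $r\le\tau\le h_0^\beta\le1$. Lemma 5 yields

$$rN\lesssim MTh^{\beta-2}\tau+h^{-D}/\tau+r\tau^{-D/\beta}.$$

The first term is at most $CR$, by (4) and the definition of $h_0$. The second is at most $R$. For the third, $h\ge h_0$ implies $\tau\ge(h_0^2/h)^\beta$, so $r\tau^{-D/\beta}\le h_0^{-2D}/R\le R$. This proves (1). □

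## B PROOF OF THE LOWER BOUND (THEOREM 2)

**Base demands.** Let $I=[1/2,3/4]$. Fix a nondecreasing $C^\infty$ function $\psi_0$ on $[0,1]$ that equals $1/4$ on $I$, equals $2p-1$ near $1$, and satisfies $\psi_0(p)<p$ for $p<1$. For $\lambda\in[0,1]$, set

$$\psi_\lambda(p)=(1-\lambda)\psi_0(p)+\lambda(2p-1),\qquad q_\lambda(p)=\exp\Big(-\int_0^p\frac{du}{u-\psi_\lambda(u)}\Big).$$

Near $1$, $q_\lambda$ is a multiple of $1-p$. Thus $q_\lambda$ decreases from $1$ to $0$, and each of its derivatives is bounded uniformly in $\lambda$. Moreover, $\mu\le-q_\lambda'\le1/\mu$ for a constant $\mu\in(0,1]$. We have $q_1(p)=1-p$ and

$$\partial_p[(p-c)q_\lambda(p)]=q_\lambda'(p)\,(\psi_\lambda(p)-c),\tag{5}$$

where $\psi_\lambda'\ge2\lambda$, with equality on $I$.

**Admissibility.** Fix a smooth $\varphi:\mathbb R^D\to[0,1]$, supported in $(-1/2,1/2)^D$ and equal to $1$ on $[-1/4,1/4]^D$.

In this appendix and the next, each product has a base demand $q_\lambda$ in its own price. To the first demand we add smooth bumps with disjoint supports in $I^D$, width $h$ and amplitude $\eta h^\beta$, where $\eta$ is a small constant. Their sum has bounded Hölder norm and is $(\mu/2)$-Lipschitz. So Assumption 1 and the condition on $G$ hold for $L\ge L_0$.

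The bumps vanish near the boundary of $\Theta$, where (5) rules out a local maximum of profit for $c\in[0,1)^D$. Hence Assumption 2 holds. Sale probabilities on $I^D$ are bounded away from $0$ and $1$, so changing one by $u$ costs at most $Cu^2$ in Kullback–Leibler divergence.

**Instances.** Give the first product base demand $q_\lambda$ with $\lambda\ge h^{\beta-2}$, and the others $q_1$. Let $\theta^0(c)$ be the base optimum. It satisfies $\psi_\lambda(\theta^0_1)=c_1$ and $\theta^0_i=(1+c_i)/2$ for $i\ge2$.

Partition $[9/16,11/16]^D$ into $J=(8h)^{-D}$ cubes with centers $y_j$. Set

$$w=\eta h^{\beta-1},\qquad s=w/\lambda\le\eta h,\qquad r=ws,\qquad \phi_j(\theta)=w(\theta_1-y_{j,1})\,\varphi\Big(\frac{\theta-y_j}{h}\Big).$$

Instance $\sigma\in\{\pm1\}^J$ adds $\sum_j\sigma_j\phi_j$ to the first demand. We use two settings.

1. Take $\lambda=h^{\beta-2}$ and $P$ uniform.
2. Take $\lambda=1$. Let $P$ have density $1$ on $\{c:\min_j|\theta^0_1(c)-y_{j,1}|\le s\}$, and spread the remaining mass uniformly on the disjoint set $\{c_1>1/2\}$.

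Define

$$B_j=\{c:\ |\theta_1^0(c)-y_{j,1}|\le s,\ \ \|\theta^0(c)-y_j\|\le h/8\},\qquad B=\{c:\theta^0_1(c)\in I\}.$$

In both settings, $P(B)\le h^{\beta-2}$. The sets $B_j$ are disjoint, and each has probability $4w(h/2)^{D-1}\asymp h^{\beta-2}/J$.

**A wrong sign costs $r/C$.** Write $v=\theta-\theta^0(c)$. By (5), the base gap is at least $\mu\lambda\|v\|^2$. The perturbation of the profit is $Cw$-Lipschitz. So there is $\kappa\ge1$, independent of $\eta$, such that

$$\|v\|\ge\kappa s\quad\Longrightarrow\quad\Delta_\sigma(\theta,c)\ge\mu\lambda\|v\|^2/2.\tag{6}$$

Take $\eta\le1/(8\kappa)$. We claim that

$$c\in B_j\ \text{ and }\ \sigma_jv_1\le0\quad\Longrightarrow\quad\Delta_\sigma(\theta,c)\ge\mu r/256.\tag{7}$$

If $\|v\|\ge\kappa s$, this follows from (6). Otherwise, $\theta$ lies within $h/4$ of $y_j$. There the profit perturbation is $\sigma_jw(\theta_1-c_1)(\theta_1-y_{j,1})$. Since $\theta_1\ge9/16$ and $c_1\le3/8$, its derivative in $\theta_1$, multiplied by $\sigma_j$, is at least $w/8$. Moving $v_1$ to $\sigma_j\mu s/16$ therefore gains at least $\mu r/128$ in the perturbation. By (5), it loses at most $(\lambda/\mu)(\mu s/16)^2=\mu r/256$ in base profit. This proves (7).

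**Information costs regret.** Let $\Phi=\sum_j|\phi_j|$, which is $Cw$-Lipschitz. For almost every $c\in B$, we have $\Phi(\theta^0(c))\le r/\eta$. Indeed, this value is at most $wh$ in setting 1 and at most $ws$ in setting 2.

For $c\notin B$, we have $\Phi(\theta^0(c))=0$, and $\Phi(\theta)\ne0$ forces $\|v\|\ge1/16\ge\kappa s$. Combining these facts with (6) and $r=w^2/\lambda$ gives

$$\sum_j\phi_j(\theta)^2=\Phi(\theta)^2\le Cr^2\,\mathbb 1\{c\in B\}+Cr\,\Delta_\sigma(\theta,c).\tag{8}$$

**Assouad's argument.** Let $\bar R$ be the expected regret averaged over $\sigma$, and let $R_0=rTh^{\beta-2}$. Suppose that $\bar R\le R_0$.

Consider the divergence from the law of the history under $\sigma$ to its law after flipping $\sigma_j$. By the chain rule and (8), its average over $\sigma$ and $j$ is at most

$$Cr(R_0+\bar R)/J\le Cr^2Th^{\beta+D-2}.$$

Choose the largest $h$, with $1/(8h)$ an integer, for which the right side is at most $1/2$. Since $c_t$ is independent of the past, Pinsker's and Jensen's inequalities apply conditionally on $c_t\in B_j$. They show that $\sigma_jv_1\le0$ in round $t$ with conditional probability at least $1/4$, on average over $\sigma$ and $j$. By (7), $\bar R\ge R_0/C$. This conclusion also holds if $\bar R>R_0$.

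In setting 1, $r\asymp h^\beta$, so $h\asymp T^{-1/(3\beta+D-2)}$ and $R_0\asymp T^{\gamma_1}$. In setting 2, $r\asymp h^{2\beta-2}$, so $h\asymp T^{-1/(5\beta+D-6)}$ and $R_0\asymp T^{\gamma_2}$. □

## C PROOF OF THEOREM 3

Give the first $k$ products base demand $q_0$, and the others $q_1$. By (5), the base gap on $I^D$ is $\sum_{i>k}(\theta_i-\theta^0_i)^2$, where $\theta_i^0=(1+c_i)/2$. We call the coordinates $i>k$ *free*.

Let $r=\eta h^\beta$ with $\eta\le1/16$, and let $a=h^{\min(1,\beta/2)}$. Fix $\varepsilon\le1/8$ with $4D\varepsilon^2\le\eta/16$. Pack $I^D$ with $J\asymp a^{-(D-k)}$ blocks, each the product of $I^k$ with a cube of side $a$. Let $B_j$ be the set of costs for which the free coordinates of $\theta^0$ are within $\varepsilon a$ of the center of block $j$. These sets have equal probabilities, of order $1/J$.

In each block, choose $H\asymp h^{-D}/J$ disjoint cubes of side $h$, whose centers are within $\varepsilon a$ of the block center in the free coordinates. Since $k\ge1$ or $\beta<2$, we have $H\to\infty$ as $h\to0$.

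Independently for each block, leave it empty with probability $1/2$. Otherwise, pick one of its cubes uniformly, with center $y$, and add $r\varphi((\theta-y)/h)$ to the first demand.

Suppose that $c\in B_j$ and that block $j$ contains a bump. Where this bump has full height, it adds at least $r/8$ to the profit, since $\theta_1-c_1\ge1/8$ there. Some such point has base gap $0$ if $\beta\ge2$, and at most $4D\varepsilon^2a^2\le r/16$ if $\beta<2$. Points in other blocks have base gap at least $a^2/16\ge r$, which cancels any bump there. Hence every price outside the chosen cube has gap at least $r/16$.

Let $\mathbb P_{j,0}$ and $\mathbb P_{j,i}$ be the joint laws of the history and the other blocks, given that block $j$ is empty or uses cube $i$. Let $N_{j,i}$ count the plays in that cube. Then

$$\mathrm{KL}(\mathbb P_{j,0},\mathbb P_{j,i})\le Cr^2\,\mathbb E_{j,0}N_{j,i},\qquad \sum_{j,i}\mathbb E_{j,0}N_{j,i}\le2T.$$

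The second bound holds because each block is empty with probability $1/2$. The average divergence is thus at most $CTh^{2\beta+D}$, which is at most $1/8$ for a suitable $h\asymp T^{-1/(2\beta+D)}$.

By Pinsker's inequality, given $c_t\in B_j$, the learner plays in the chosen cube with average probability at most $1/H+1/4\le1/2$. The average regret is therefore at least $Tr/C\asymp T^{\gamma_0}$. □

## D PROOF OF AUXILIARY LEMMAS

For a dyadic cube $Q$, let $Q^+$ be the set of points of $\Theta$ within three side lengths of $Q$. If $Q$ has side $s$, $c\in S$ and $\theta^\star(c)\in Q$, then $A(c)\subseteq Q^+$.

Given a cube $U$ of side $u$, let $\bar e$ be the degree-$b$ Taylor polynomial of $e\in\mathcal H$ at its center. The coefficients of $\bar e$ are bounded and linear in $e$. On $U^+$,

$$|e-\bar e|\le Cu^\beta,\qquad\text{and, if }\beta\ge2,\qquad\|\nabla e-\nabla\bar e\|\le Cu^{\beta-1}.\tag{9}$$

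### D.1 Proof of Lemma 1

Let $Ee=(e(x_i),e(x_i'))_{i\le n}$, and consider

$$\Psi(e,a)=e(x)-e(x')-\langle a,Ee\rangle+\|a\|_2.$$

Its infimum over $a$ is $e(x)-e(x')$ if $\|Ee\|_2\le1$, and $-\infty$ otherwise. So $\max_{e\in\mathcal H}\inf_a\Psi=\omega_n(x,x')$.

The function $\Psi$ is continuous, affine in $e$ and convex in $a$, and $\mathcal H$ is convex and compact in the uniform norm. Sion's minimax theorem therefore allows us to exchange the maximum and the infimum. By symmetry of $\mathcal H$, $\max_e\Psi(e,a)$ is the left side of the lemma. It is continuous and at least $\|a\|_2$, so its infimum is attained. □

### D.2 Proof of Lemma 2

Condition on earlier epochs and on all objectives of the current one. This fixes the pairs and the weights. For each $j$, the terms $2\tilde a_i\ell^j(Z_i,\theta_i)$ are independent, with means $a_iF_j(x_i)+a_i'F_j(x_i')$ and absolute values at most $2L\max(|a_i|,|a_i'|)$.

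By Hoeffding's inequality, their sum deviates from its mean by more than $\Lambda\|a\|_2/(D+1)$ with probability at most $((D+1)|\mathcal G|^2T^2)^{-1}$. Its bias is at most $L$ times the supremum in Lemma 1. Outside the deviation event, the total error is thus at most $\Lambda\omega_n(x,x')/(D+1)$. A union bound over $j,x,x'$ and linearity in $c$ finish the proof. □

### D.3 Proof of Lemma 3

The argument is a local, continuous form of the isolation lemma (see Beier and Vöcking, 2006).

By Assumption 2, the Jacobian $\nabla G$ has a uniformly bounded inverse. Stationarity gives $c=-\nabla G(\theta^\star)^{-\top}\nabla F_0(\theta^\star)$, a $C$-Lipschitz function of $\theta^\star$. So the objectives with $\theta^\star(c)\in Q$ lie in a cube of side $Cs$.

Each such $c\in S$ has a candidate $x$ with gap at most $2r$ at distance at least $s/2$ from $\theta^\star(c)$. Hence, for some index $i\ge1$ and sign $\sigma$,

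$$\sigma\big(F_i(\theta^\star(c))-F_i(x)\big)\ge s/(2L).$$

Group the objectives by $(i,\sigma)$. Suppose that $c'$ is in the same group as $c$ and is obtained by adding $\sigma u$ to $c_i$, with $u\ge8Lr/s$. Comparing $\theta^\star(c')$ with $x$ under $c'$ gives $u\sigma(F_i(\theta^\star(c'))-F_i(x))\le2r$. Therefore

$$\sigma F_i(\theta^\star(c'))\le\sigma F_i(\theta^\star(c))-s/(4L).$$

Since $F_i$ varies by at most $Cs$ on $Q$, a line in direction $i$ contains at most $C$ members of the group that are $8Lr/s$ apart. The group thus meets each such line in length at most $Cr/s$. By Fubini's theorem, its volume is at most $Crs^{D-2}$.

Multiplying by $M$ and summing over the $2D$ groups proves the first claim. Summing over the $s^{-D}$ dyadic cubes proves the second. □

### D.4 Proof of Lemma 4

We use an elliptical potential count (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013). The widths decrease with $t$, and $c_t$ is independent of $\omega_{t-1}$. Hence

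$$N\le\mathbb E\,\#\{t\le n:\ c_t\in S,\ \omega_{t-1}(x_t,x_t')\ge r'\}.$$

For each counted round, pick $e_t\in K_{t-1}$ with $e_t(x_t)-e_t(x_t')\ge r'$. We assign to the round a linear functional $\xi_t$ and a cube.

- For the first bound, let $\xi_t(e)=e(y_t)$, where $y_t\in\{x_t,x_t'\}$ satisfies $|e_t(y_t)|\ge r'/2$. Use the cube containing $y_t$ in a dyadic partition of side $\asymp(r/\log^2T)^{1/\beta}$.
- For the second bound, let $\xi_t(e)=e(x_t)-e(x_t')$. Use the dyadic cube of side $h$ containing $\theta^\star(c_t)$.

Consider the rounds assigned to one cube, renumbered from $1$. They satisfy $|\xi_t(e_t)|\ge r'/2$ and $\sum_{i<t}\xi_i(e_t)^2\le2$.

Let $u_t$ be the coefficient vector of $\bar e_t$, and write $\xi_i(\bar e_t)=\langle v_i,u_t\rangle$. These vectors have dimension and norm at most $C$. By (9),

$$|\xi_i(e_t)-\langle v_i,u_t\rangle|\le\delta:=Cr/\log^2T.$$

For the second functional, this uses the gradient bound, $\|x_i-x_i'\|\le2s$, and (2).

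Take the first $m\le\delta^{-2}$ rounds of the cube, and let $V_t=\mathrm{Id}+\sum_{i<t}v_iv_i^\top$. Then $u_t^\top V_tu_t\le C$ and $|\langle v_t,u_t\rangle|\ge r'/4$. By Cauchy–Schwarz, $v_t^\top V_t^{-1}v_t\ge r'^2/C$. Thus

$$(1+r'^2/C)^m\le\det V_{m+1}\le(CT)^C,$$

which gives $m\le Cr^{-2}\log^2T$. For large $T$, this is smaller than $\lfloor\delta^{-2}\rfloor$, so it bounds the total number of rounds assigned to the cube. Summing over cubes proves both claims. □

### D.5 Proof of Lemma 5

Fix a dyadic cube $U$ of side $h$. Let $\nu$ be the dimension of the space of polynomials of degree at most $b$, and set $w=r'/(4D\nu s)$. By (2), $h^{\beta-1}/w\to0$ uniformly as $T\to\infty$. The gradient error in (9) is therefore at most $w/100$.

**Reduction to $\nu$ functions.** The set $\{\bar e:e\in K_n\}$ is compact. Choose in it a basis of its span with maximal absolute determinant, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, and padding with zeros if needed, we obtain $e_1,\dots,e_\nu\in K_n$ such that every $\bar e$ with $e\in K_n$ is a combination of the $\bar e_j$ with coefficients in $[-1,1]$.

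Let $c\in S$ satisfy $W(c)\ge r'$, and let $\theta^\star(c)$ lie in the dyadic cube $Q\subseteq U$ of side $s$. By the mean value theorem, some $e\in K_n$ has $\|\nabla e\|\ge r'/(2Ds)=2\nu w$ at a point of $Q^+$. By (9), some $e_j$ has $\|\nabla e_j\|\ge w$ at that point. We distinguish two cases, according to the size of $e_j$ on $A(c)$.

**Case 1: $\min_{A(c)}|e_j|<\tau$.** Fix $e=e_j$. We count the cubes $Q\subseteq U$ for which $\min_{Q^+}|e|<\tau$ and $g:=\max_{Q^+}\|\nabla e\|\ge w$.

Take such a cube. Since $ws\le r\le\tau$, throughout $Q^+$ we have

$$|e|+\tau\le2\tau+Csg\le Cg\tau/w.$$

Let $i$ be a coordinate attaining $g$. The maximum of $|\partial_i\bar e|$ on $Q^+$ lies between $0.99g$ and $1.01g$. By Markov's inequality for polynomials, $\partial_i\bar e$ is $(Cg/s)$-Lipschitz there. So $|\partial_i\bar e|\ge g/2$ and $|\partial_ie|\ge g/3$ on a subset of $Q^+$ of volume at least $s^D/C$. It follows that the function

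$$f=\sum_{i=1}^D\mathbb 1\{|\partial_i\bar e|\ge w/2\}\,\frac{|\partial_ie|}{|e|+\tau}$$

satisfies $\int_{Q^+}f\ge s^Dw/(C\tau)$.

On a line in direction $i$ within $U^+$, the set $\{|\partial_i\bar e|\ge w/2\}$ consists of at most $C$ intervals. By (9), $e$ is monotone on each of them. The $i$-th term of $f$ thus integrates to at most $2\log(1+1/\tau)$ per interval. Hence $\int_{U^+}f\lesssim h^{D-1}$.

The sets $Q^+$ have bounded overlap, so the number of counted cubes is $\lesssim s^{-D}h^{D-1}\tau/w$. By Lemma 3, summed over $j$, the objectives in Case 1 have probability

$$\lesssim Mrs^{D-2}\cdot s^{-D}h^{D-1}\tau/w\lesssim Mh^{D-1}\tau/s.$$

This holds for every realization of the epoch.

**Case 2: $\min_{A(c)}|e_j|\ge\tau$.** For a function $e$ on $U^+$, define

$$Y(e,u)=\{c:\ A(c)\subseteq U^+,\ \min_{A(c)}|e|\ge u\}.$$

If $e\in K_n$, then at most $4/\tau^2$ of the objectives $c_1,\dots,c_n$ lie in $Y(e,\tau/2)$, by the definition of $K_n$.

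Piecewise Taylor polynomials with rounded coefficients give a deterministic uniform $(\tau/4)$-net $\mathcal N$ of $\mathcal H$ on $U^+$, with $\log|\mathcal N|\lesssim1+h^D\tau^{-D/\beta}$. If $\tilde e\in\mathcal N$ approximates $e$, then

$$Y(e,\tau)\subseteq Y(\tilde e,3\tau/4)\subseteq Y(e,\tau/2).$$

By the multiplicative Chernoff bound, with probability at least $1-1/T$, every $\tilde e\in\mathcal N$ satisfies

$$nP\big(Y(\tilde e,3\tau/4)\big)\le2\,\#\{t:c_t\in Y(\tilde e,3\tau/4)\}+8\log(T|\mathcal N|).$$

Since $n\le T$ and $\tau\le1$, we conclude that

$$n\,\mathbb E\sum_{j\le\nu}P\big(Y(e_j,\tau)\big)\lesssim\tau^{-2}+h^D\tau^{-D/\beta}.$$

Adding $n$ times the bound of Case 1 and summing over the $h^{-D}$ cubes $U$ proves the lemma. □
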